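\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\let\labelindent\relax
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumitem,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Def}{\coloneqq}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\VV}{\bm V}
\newcommand{\nv}{\mathsf n}
\newcommand{\QT}{\mathcal Q_T}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\set}{\{}{\}}
\DeclarePairedDelimiter{\ceil}{\lceil}{\rceil}
\DeclarePairedDelimiter{\floor}{\lfloor}{\rfloor}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE \bf Short Proofs for Dynamic Time-to-Collision with
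Transversal Contact:\\ Two-Sided Certificates and Local ReLU
Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dynamic time-to-collision (TTC) $\VV$ is the time that a predicted
trajectory takes to reach a collision set. Nick Zinat Matin recently
proved a two-sided residual certificate for $\VV$, and an explicit ReLU
approximation theorem on compact sets of states whose first contact is
transversal and precedes the horizon. We give a short, self-contained
proof of both under the same assumptions: the field is measurable in
time, locally bounded and locally Lipschitz in the state uniformly in
time, forward complete up to contact, and has continuous normal
velocity. The main difficulty is the local Lipschitz continuity of
$\VV$. We obtain it from one inequality applied twice, without
continuing the dynamics past contact. The network is then an average of
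TTC values at rounded inputs, so its analysis needs neither approximate
multiplication nor a triangulation. Its depth does not depend on the
accuracy, its size bound has no logarithmic factor, and errors in the
nodal values are not amplified.
\end{abstract}

\section{Introduction}

Dynamic time-to-collision (TTC) is computed by integrating a prediction
model until a collision margin vanishes. A controller that uses it must
evaluate this map repeatedly, and therefore needs a surrogate with a
guaranteed error.

In \cite{matin2026}, Nick Zinat Matin proves two theorems on such
surrogates for the TTC value function $\VV$. The first
\cite[Thm.~5]{matin2026} bounds the error of any candidate by its
stopped-step Bellman residual along complete trajectories and its values
at impact. The second \cite[Thm.~8]{matin2026} constructs a ReLU network
with prescribed error and residual on a compact part of the transversal
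collision domain. Most of the work lies behind the second theorem. Its
regularity input \cite[Prop.~3]{matin2026} is proved by extending the
field across the collision surface, recovering transversality for the
extension, and trapping a zero of the margin in successively smaller
neighborhoods. Its network emulates tensor-product interpolation with
the approximate multipliers of \cite{yarotsky2017}.

We prove both theorems at full strength, together with the regularity
statement. No result of \cite{matin2026} or of neural approximation
theory is assumed. The argument has three parts:
\begin{itemize}[leftmargin=*,nosep]
\item Near a trajectory with transversal contact, the margin is at least
$c$ or is falling at rate at least $c$, for some $c>0$. This gives one
inequality, whose first application shows that the collision domain is
open and whose second shows that $\VV$ is locally Lipschitz there
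(Proposition~\ref{prop:regularity}). Only the given field is used.
\item The Bellman residual is the one-step difference of the error. The
certificate follows by induction (Theorem~\ref{thm:certificate}). This
condenses the already short telescoping argument of \cite{matin2026};
the substantive simplifications are the other two.
\item Rounding all coordinates with a common offset, and averaging over
the offset, is computed exactly by a ReLU network. On compact subsets of
the transversal domain, a single estimate of the integrand gives both
accuracy and robustness (Theorem~\ref{thm:relu}).
\end{itemize}
The tools have a long history. Comparing two trajectories at the earlier
arrival time is the usual route from a Petrov-type condition to
Lipschitz continuity of a minimum time function
\cite{bardi1997,cannarsa2004}; see \cite{veliov1997} for measurable time
dependence. We arrange that comparison so that it also confines nearby
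trajectories and forces them to collide. Our basis function is the hat
function of the Kuhn triangulation, a linear box spline
\cite{deboor1993,goujon2023}. The closest approximation result is that
of Yarotsky \cite[Prop.~1]{yarotsky2018}, who used this function to
obtain constant depth and a rate without logarithms on a cube; see also
\cite{he2020,hong2024}. Those proofs work with simplices. We use instead
the integral representation of the box spline, which on a single cube is
the threshold formula for the Lov\'asz extension \cite{lovasz1983}.
Neither that formula nor the rate for Lipschitz functions is new. What
we contribute is a shorter path from the hypotheses on the dynamics to
the two theorems.

\section{Prediction Dynamics and Regularity of the TTC}
\label{sec:model}

\subsection{Prediction model}

The setting is that of \cite{matin2026}. Fix a horizon $T>0$, an open
set $U\subset\RR^d$ and a margin $g\in C^1(U)$. Put $m\Def d+1$,
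$P\Def\set{g\ge0}$ and $\QT\Def[0,T]\times\set{g\le0}$. Predictions are
absolutely continuous, $P$-valued solutions of
\begin{equation}\label{eq:ode}
\dot x=\mathsf G(t,x)\ \text{ a.e.},\qquad
\mathsf G:[0,T]\times P\to\RR^d .
\end{equation}
The Euclidean norm is $\abs{\cdot}$, and $a_+\Def\max\set{a,0}$.

\begin{assumption}\label{ass:field}
The following hold throughout.
\begin{enumerate}[label=(A\arabic*),leftmargin=*,nosep]
\item\label{A1} $\mathsf G$ is measurable in $t$. Each compact
$\bm C\subset P$ has constants $M,\lambda$ such that, for a.e.\ $t$, the
map $\mathsf G(t,\cdot)$ is bounded by $M$ and $\lambda$-Lipschitz on
$\bm C$.
\item\label{A2} Each datum in $[0,T]\times P$ has a maximal forward
solution in $P$ with a compact interval of definition. (By local
existence, it ends at time $T$ or on $\set{g=0}$.)
\item\label{A3} The function
$\nv(t,\bm y)\Def\nabla g(\bm y)\cdot\mathsf G(t,\bm y)$, called the
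normal velocity, is continuous on $[0,T]\times P$.
\end{enumerate}
\end{assumption}

Solutions are unique by \ref{A1} and Gronwall's inequality. In the
optimal velocity model treated in \cite{matin2026}, $m=4$, $g$ is the
gap between two vehicles, and $\nv$ is their relative velocity.

\subsection{The TTC and the transversal collision domain}

For $z=(s,\bm y)\in[0,T]\times P$, let $x$ solve \eqref{eq:ode} with
$x(s)=\bm y$. The TTC $\VV(z)$ is the least $\kappa\ge0$ for which
$g(x(s+\kappa))=0$ or $s+\kappa=T$. We set $\VV\Def0$ on $\QT$, write
$g(z)\Def g(\bm y)$, and denote the path in time and state by
\[
z_\kappa\Def\bigl(s+\kappa,x(s+\kappa)\bigr),\qquad
0\le\kappa\le\VV(z).
\]
The \emph{transversal collision domain} is
\[
\DD\Def\set[\big]{z:\ g(z)>0,\ \ s+\VV(z)<T,\ \ \nv(z_{\VV(z)})<0}.
\]
For $z\in\DD$ we have $\VV(z)>0$, and the \emph{impact point}
$z_{\VV(z)}$ belongs to $\QT$. By uniqueness, the path from $z_\kappa$
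is the remainder of the path from $z$ and has the same endpoint. Hence,
for $z\in\DD$,
\begin{equation}\label{eq:dpp}
\begin{aligned}
&\VV(z_\kappa)=\VV(z)-\kappa&&\text{if }0\le\kappa\le\VV(z),\\
&z_\kappa\in\DD&&\text{if }0\le\kappa<\VV(z).
\end{aligned}
\end{equation}

Recall that a locally Lipschitz function is Lipschitz on each compact
set: a Lebesgue number of a finite cover handles close pairs of points,
and boundedness handles the others.

\begin{proposition}[Regularity]\label{prop:regularity}
Under Assumption~\ref{ass:field}, the set $\DD$ is open relative to
$[0,T)\times U$, and $\VV$ is locally Lipschitz on it. The map
$(\kappa,z)\mapsto z_\kappa$ is continuous for $z\in\DD$,
$0\le\kappa\le\VV(z)$.
\end{proposition}

\begin{proof}
Fix $a\in\DD$. Its path $\Gamma\Def\set{a_\kappa:0\le\kappa\le\VV(a)}$
is a compact subset of the locally compact space $X\Def[0,T)\times P$.
Along $\Gamma$ we have $g>0$ before impact and $\nv<0$ at impact. By
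\ref{A3}, there are therefore a compact neighborhood $N$ of $\Gamma$ in
$X$ and $c>0$ with
\begin{equation}\label{eq:alternative}
\max\set{g,-\nv}\ge c\quad\text{on }N .
\end{equation}
On the state projection of $N$, let $M,\lambda$ be as in \ref{A1} and
let $L_g$ be a Lipschitz constant of $g$. For $w\in N$, let $\nu(w)$ be
the largest $\kappa\le\VV(w)$ such that $w_u\in N$ for all
$u\in[0,\kappa]$. Thus $\nu(a)=\VV(a)$.

\emph{Step 1: Gronwall's estimate.} Put
$C_1\Def(1+M)(1+e^{\lambda T})$. For $z,w\in N$, $\kappa\in[0,\nu(z)]$
and $\kappa'\in[0,\nu(w)]$,
\begin{equation}\label{eq:flow}
\abs{z_\kappa-w_{\kappa'}}\le
C_1\bigl(\abs{z-w}+\abs{\kappa-\kappa'}\bigr).
\end{equation}
Indeed, paths in $N$ have speed at most $1+M$, so it suffices to treat
$\kappa=\kappa'$. Let $x,x'$ be the solutions from $z=(s,\bm y)$ and
$w=(s',\bm y')$, say with $s\le s'$, and put $x'\Def\bm y'$ on $[s,s']$.
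For $t\in[s,s+\kappa]$,
\[
\abs{x-x'}(t)\le\abs{\bm y-\bm y'}+M(s'-s)+\lambda\int_s^t\abs{x-x'},
\]
so $\abs{x-x'}(s+\kappa)\le(1+M)e^{\lambda T}\abs{z-w}$. Moving along
the graph of $x'$ from time $s+\kappa$ to $s'+\kappa$ adds at most
$(1+M)(s'-s)$, which gives \eqref{eq:flow}.

\emph{Step 2: the contact inequality.} Put $C_2\Def L_gC_1/c$. We claim
that if $z,w\in N$, $\nu(z)=\VV(z)$ and $C_2\abs{z-w}<1$, then
\begin{equation}\label{eq:key}
\nu(w)\le\VV(z)+C_2\abs{z-w}.
\end{equation}
We may assume $\nu(w)>v\Def\VV(z)$. The endpoint $z_v$ lies in $N$, so
its time is less than $T$ and $g(z_v)=0$. By \eqref{eq:flow},
$g(w_v)\le cC_2\abs{z-w}<c$. On $[v,\nu(w)]$ the absolutely continuous
function $\kappa\mapsto g(w_\kappa)$ has derivative $\nv(w_\kappa)$
a.e. By \eqref{eq:alternative}, it falls at rate at least $c$ as long as
it is below $c$. It thus stays below $c$, and
\[
0\le g(w_{\nu(w)})\le cC_2\abs{z-w}-c\bigl(\nu(w)-v\bigr).
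\]
This is \eqref{eq:key}.

\emph{Step 3: two applications.} First take $z=a$, and let $w$ be close
to $a$, so that $g(w)>0$ and $w\in N$. With
$\kappa\Def\min\set{\nu(w),\VV(a)}$, \eqref{eq:flow} and \eqref{eq:key}
give
\[
\abs{w_{\nu(w)}-a_\kappa}\le C_1(1+C_2)\abs{w-a}.
\]
Since $\Gamma$ is compact, $w_{\nu(w)}$ is interior to $N$ in $X$ for
all $w$ sufficiently close to $a$. Maximality then forces
$\nu(w)=\VV(w)$. So the path from $w$ ends in $N$, hence before time $T$
and with $g=0$, and there $\nv\le-c$ by \eqref{eq:alternative}. Thus
$w\in\DD$, which proves openness.

Now $\nu=\VV$ near $a$, so \eqref{eq:key} applies, in both orders, to
any two points $z,w$ near $a$. It yields
$\abs{\VV(z)-\VV(w)}\le C_2\abs{z-w}$, and \eqref{eq:flow} yields the
continuity statement.
\end{proof}

\section{The Stopped-Step Certificate}
\label{sec:stopped}

Fix $h>0$. For $z\in\DD$, put $\ell_h(z)\Def\min\set{h,\VV(z)}$ and
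$z^+\Def z_{\ell_h(z)}$. The stopped-step operator of \cite{matin2026}
is
\[
S_h[W](z)\Def\ell_h(z)+W(z^+)\quad\text{for }z\in\DD,
\]
with $S_h[W]\Def0$ on $\QT$. By \eqref{eq:dpp},
$\ell_h(z)=\VV(z)-\VV(z^+)$. The error $E\Def W-\VV$ of any real-valued
$W$ defined at $z$ and $z^+$ therefore satisfies
\begin{equation}\label{eq:difference}
W(z)-S_h[W](z)=E(z)-E(z^+).
\end{equation}

\begin{theorem}[Certificate and uniqueness]\label{thm:certificate}
Under Assumption~\ref{ass:field}, suppose that $\bm A\subset\DD$
contains $z_\kappa$ whenever $z\in\bm A$ and $0\le\kappa<\VV(z)$. Write
$\Gamma_{\bm A}$ for the set of impact points of its elements. If
$W:\bm A\cup\Gamma_{\bm A}\to\RR$ satisfies $\abs{W-S_h[W]}\le\delta$ on
$\bm A$ and $\abs W\le b$ on $\Gamma_{\bm A}$, then
\begin{equation}\label{eq:certificate}
\abs{W(z)-\VV(z)}\le\ceil{\VV(z)/h}\,\delta+b,\qquad z\in\bm A .
\end{equation}
Among the bounded functions on $\DD\cup\QT$ that vanish on $\QT$, the
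operator $S_h$ has exactly one fixed point, namely $\VV$.
\end{theorem}

\begin{proof}
We prove the bound on $\bm A\cup\Gamma_{\bm A}$ by induction on
$k\Def\ceil{\VV(z)/h}$. If $k=0$, then $z\in\Gamma_{\bm A}$ and
$\abs{E(z)}=\abs{W(z)}\le b$. Otherwise $z\in\bm A$, and
$z^+\in\bm A\cup\Gamma_{\bm A}$ has index $k-1$ because
$\VV(z^+)=(\VV(z)-h)_+$. By \eqref{eq:difference},
$\abs{E(z)}\le\delta+\abs{E(z^+)}\le k\delta+b$.

Finally, \eqref{eq:difference} with $E=0$ shows that $\VV$ is a fixed
point, and the case $\bm A=\DD$, $\delta=b=0$ excludes any other.
\end{proof}

\section{ReLU Realization by Averaged Rounding}
\label{sec:construction}

As in \cite{yarotsky2017,yarotsky2018}, a hidden unit applies
$(\cdot)_+$ to an affine combination of inputs and units of earlier
layers, and the output is an affine combination of these. For
$u\in\RR^m$ define
\begin{equation}\label{eq:hat}
\begin{aligned}
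\mu(u)&\Def\max\set{0,u_1,\dots,u_m},\\
\varphi(u)&\Def\bigl(1-\mu(u)-\mu(-u)\bigr)_+ .
\end{aligned}
\end{equation}
Since $\max\set{p,q}=p+(q-p)_+$, each of the two maxima takes $m$ units.
Hence $\varphi$ is a network with $2m+1$ ReLU units in $m+1$ hidden
layers. Below, $\bm1\Def(1,\dots,1)$ and $\floor{\cdot}$ acts on each
coordinate.

\begin{lemma}[Averaged rounding]\label{lem:rounding}
For $u\in\RR^m$ and $j\in\ZZ^m$, the set
$\set{t\in[0,1):\floor{u+t\bm1}=j}$ is a possibly empty interval of
length $\varphi(u-j)$.
\end{lemma}

\begin{proof}
With $v\Def u-j$, the conditions are $0\le t<1$ and $-v_i\le t<1-v_i$
for all $i$. Together they read $\mu(-v)\le t<1-\mu(v)$.
\end{proof}

Take a nonempty compact $\bm D\subset\DD$ and $0<h<\min_{\bm D}\VV$. By
\eqref{eq:dpp} and Proposition~\ref{prop:regularity}, the tube
\[
\bm D'\Def\set{z_\kappa:z\in\bm D,\ 0\le\kappa\le h}
\]
is a compact subset of $\DD$, and $\DD$ is open in the half-space
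$[0,\infty)\times\RR^d$. For small $r>0$, the compact max-norm
neighborhood
\[
\bm K\Def\set{z\in[0,\infty)\times\RR^d:\dist_\infty(z,\bm D')\le r}
\]
is therefore contained in $\DD$. Fix any $r>0$ with this property.
Proposition~\ref{prop:regularity} provides a Lipschitz constant $L$ of
$\VV$ on $\bm K$. Let $\bm B\supset\bm K$ be a coordinate box with sides
at most $\ell_{\bm B}$, and put $\Theta\Def\max\set{T,L\ell_{\bm B}}$.
Every choice of these data admitted in \cite{matin2026} is admitted here.

\begin{theorem}[Constant-depth ReLU realization]\label{thm:relu}
Under Assumption~\ref{ass:field} and with the data above, let
$\eps\in(0,\Theta)$ and define
\[
\frac1\rho\Def\frac1r+\frac{\sqrt m\,L}{\eps},\qquad
\mathcal J\Def\set{j\in\ZZ^m:\rho j\in\bm K}.
\]
Let $\eta\ge0$, and let $\abs{c_j-\VV(\rho j)}\le\eta$ for all
$j\in\mathcal J$. Then
\begin{equation}\label{eq:network}
\VV_\theta(z)\Def\sum_{j\in\mathcal J}c_j\,\varphi(z/\rho-j)
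\end{equation}
is a ReLU network with $m+1$ hidden layers and at most
\begin{equation}\label{eq:size}
C_m\Bigl(\frac{\Theta}{\eps}+\frac{\ell_{\bm B}}{r}\Bigr)^m
\end{equation}
weights and units, where $C_m$ depends only on $m$. It satisfies
\begin{align}
\abs{\VV_\theta-\VV}&\le\eps+\eta
&&\text{everywhere on }\bm D',\label{eq:error}\\
\abs{\VV_\theta-S_h[\VV_\theta]}&\le2(\eps+\eta)
&&\text{everywhere on }\bm D.\label{eq:residual}
\end{align}
\end{theorem}

\begin{proof}
Fix $z\in\bm D'$ and put $j(t)\Def\floor{z/\rho+t\bm1}$ for $t\in[0,1)$.
The node $\rho j(t)$ has a nonnegative time coordinate and differs from
$z$ by less than $\rho\le r$ in each coordinate. Hence
$j(t)\in\mathcal J$, and Lemma~\ref{lem:rounding} gives
\[
\VV_\theta(z)=\int_0^1c_{j(t)}\,dt .
\]
The integrand is within $\eta+L\sqrt m\,\rho\le\eta+\eps$ of $\VV(z)$,
which proves \eqref{eq:error}. For $z\in\bm D$, both $z$ and $z^+=z_h$
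lie in $\bm D'$, so \eqref{eq:residual} follows from
\eqref{eq:difference}.

The network consists of parallel copies of \eqref{eq:hat}, one for each
node. All nodes lie in $\bm B$, so their number is at most
\[
\Bigl(1+\frac{\ell_{\bm B}}{\rho}\Bigr)^m\le
\Bigl((1+\sqrt m)\frac{\Theta}{\eps}+\frac{\ell_{\bm B}}{r}\Bigr)^m .
\]
This gives \eqref{eq:size}.
\end{proof}

\begin{remark}[Strength and scope of Theorem~\ref{thm:relu}]
The nodes and basis networks depend only on $(\bm D',r,m,\eps,L)$, and
for $\eta=0$ the coefficients are the nodal TTC values. The theorem thus
contains all of \cite[Thm.~8]{matin2026}. There the bounds on depth and
size carry the further factor $\ln(\Theta/\eps)+1$, and the nodal error
enters as $2^{m+1}\eta$ instead of $\eta$. Connections that skip layers
are inessential: passing values forward within each copy by
$p=p_+-(-p)_+$ changes only $C_m$. As in \cite{matin2026}, the result is
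local. The constant $L$ may deteriorate near tangential contact, and
\eqref{eq:residual} does not cover the complete trajectories that
Theorem~\ref{thm:certificate} requires.
\end{remark}

\section{Conclusion}

Under Assumption~\ref{ass:field}, the certificate and the local ReLU
realization of dynamic TTC rest on three elementary facts: the contact
inequality \eqref{eq:key}, the error identity \eqref{eq:difference}, and
the length of an intersection of intervals. The extension of the field,
the transfer of transversality to that extension, and the approximation
of products can all be omitted, and the bounds on depth, size and nodal
sensitivity improve as a result.

\begin{thebibliography}{99}

\bibitem{matin2026}
H.~Nick Zinat Matin, ``A derivative-free Bellman equation for dynamic
time-to-collision: Two-sided certificates and explicit ReLU
approximation,'' arXiv:2611.16663, 2026.

\bibitem{yarotsky2017}
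D.~Yarotsky, ``Error bounds for approximations with deep ReLU
networks,'' \emph{Neural Networks}, vol.~94, pp.~103--114, 2017.

\bibitem{bardi1997}
M.~Bardi and I.~Capuzzo-Dolcetta, \emph{Optimal Control and Viscosity
Solutions of Hamilton--Jacobi--Bellman Equations}. Boston:
Birkh\"auser, 1997.

\bibitem{cannarsa2004}
P.~Cannarsa and C.~Sinestrari, \emph{Semiconcave Functions,
Hamilton--Jacobi Equations, and Optimal Control}. Boston: Birkh\"auser,
2004.

\bibitem{veliov1997}
V.~M. Veliov, ``Lipschitz continuity of the value function in optimal
control,'' \emph{J. Optim. Theory Appl.}, vol.~94, pp.~335--363, 1997.

\bibitem{deboor1993}
C.~de~Boor, K.~H\"ollig, and S.~Riemenschneider, \emph{Box Splines}.
New York: Springer, 1993.

\bibitem{goujon2023}
A.~Goujon, J.~Campos, and M.~Unser, ``Stable parameterization of
continuous and piecewise-linear functions,'' \emph{Appl. Comput. Harmon.
Anal.}, vol.~67, art.~101581, 2023.

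\bibitem{yarotsky2018}
D.~Yarotsky, ``Optimal approximation of continuous functions by very
deep ReLU networks,'' in \emph{Conference on Learning Theory}, 2018,
arXiv:1802.03620.

\bibitem{he2020}
J.~He, L.~Li, J.~Xu, and C.~Zheng, ``ReLU deep neural networks and
linear finite elements,'' \emph{J. Comput. Math.}, vol.~38, no.~3,
pp.~502--527, 2020.

\bibitem{hong2024}
R.~Hong and A.~Kratsios, ``Bridging the gap between approximation and
learning via optimal approximation by ReLU MLPs of maximal
regularity,'' arXiv:2409.12335, 2024.

\bibitem{lovasz1983}
L.~Lov\'asz, ``Submodular functions and convexity,'' in
\emph{Mathematical Programming: The State of the Art}. Berlin: Springer,
1983, pp.~235--257.

\end{thebibliography}
\end{document}
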